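# Double Coverage with Advice Extends to Trees and Stops at Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Lindermayr, Megow and Simon gave a memoryless $k$-server algorithm for the line whose consistency can be brought arbitrarily close to $1$ while its robustness stays finite. They expected an extension to trees and left other metrics open. We show that, among networks, trees are the limit.

Our main result is a lower bound. On every network that contains a cycle, and for every $k\ge3$, a deterministic memory-constrained algorithm with consistency below $12/11$ has unbounded robustness. The bound applies to all semi-algebraic algorithms, which include every rule that uses a bounded number of arithmetic operations and comparisons per request. It needs no locality assumption and holds even if the advice knows the future.

On every tree, in contrast, we give such an algorithm whose tradeoff is at least as good as theirs on the line. Finally, randomization removes the obstruction: on every metric space, a memoryless randomized algorithm is $(1+\varepsilon)$-consistent and $O(1+1/\varepsilon)^k$-robust.

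## 1 Introduction

In the $k$-server problem, requests $r_1,r_2,\dots$ appear one at a time in a metric space. An algorithm must move one of its $k$ servers to each request, and it pays the distance traveled. A *configuration* is a multiset of $k$ points, and $d(C,C')$ is the cost of a cheapest matching between two configurations.

We mostly work on *networks*. These are finite connected graphs whose edges are segments of positive length, with the shortest-path metric. Servers and requests may lie anywhere on an edge. Pendant edges may be half-lines, so the real line is a network. A *tree* is a network without a cycle.

In the learning-augmented setting, request $r_t$ comes with a predicted configuration $P_t\ni r_t$, as in [2]. Following the predictions costs $\mathrm{FtP}=\sum_t d(P_{t-1},P_t)$, where $P_0$ is the initial configuration. The *prediction error* is $\eta=\mathrm{FtP}-\mathrm{Opt}$. An algorithm is *$\alpha$-consistent* if $\mathrm{Alg}\le\alpha\,\mathrm{Opt}+c$ whenever $\eta=0$. It is *$\beta$-robust* if $\mathrm{Alg}\le\beta\,\mathrm{Opt}+c$ for all predictions. The constant $c$ may depend on the initial configuration.

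Following Lindermayr, Megow and Simon [13], a deterministic algorithm is *memory-constrained* if it has two properties.

- Its next configuration is a function of its current configuration, the request and the prediction.
- From any configuration, and for any set $T$ of $k$ distinct points, some finite input with requests in $T$ leads it to $T$. Such an input is a *force* to $T$.

For $\lambda\in(0,1]$, their algorithm LambdaDC for the line is memory-constrained and has consistency and robustness
$$\alpha_\lambda=1+\sum_{m=1}^{k-1}\lambda^{\min\{m,k-m\}},\qquad \beta_\lambda=\sum_{i=0}^{k-1}\lambda^{-i}.$$
They conjecture an extension to $k$ servers on trees and remark that their approach does not seem to generalize further. We prove the first statement and turn the second into a lower bound.

**Further related work.** Double Coverage is $k$-competitive on the line [6] and on trees [7]. Lindermayr [12] extended LambdaDC to trees for two servers. The lower bound in [13] shows that LambdaDC is nearly optimal on the line among memory-constrained algorithms with a locality property.

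With unrestricted memory, the metric is no obstacle. Antoniadis et al. [2] and Christianson et al. [5] combine the prediction with a competitive algorithm. Chen et al. [4] obtain consistency $1$ and robustness $2k-1$ on every metric, using the whole request history.

For smoothed online optimization, Rutten et al. [15] show that scale- and rotation-invariant memoryless algorithms gain nothing from predictions. For the 2-taxi problem, Coester et al. [8] rule out competitive lazy memoryless algorithms. Without predictions, the randomized memoryless algorithm Harmonic [14] is competitive for $k$-server on every metric [9], and its ratio is polynomial in $k$ [11].

**Our contribution.** Describe a point of a network by its edge and its position on that edge. An algorithm is *semi-algebraic* if the graph of its transition function is a finite Boolean combination of polynomial inequalities in these coordinates. This covers every rule computed by a bounded number of arithmetic operations, roots and comparisons, in particular Double Coverage and LambdaDC. The rule may be discontinuous, may move any server in any direction, and may depend on absolute positions. It cannot read arbitrarily many digits of a server's position.

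**Theorem 1.** *Let $k\ge2$ and $1<\alpha\le k$. Put $\ell=\lfloor(\alpha+1)/2\rfloor$ and*
$$\beta(k,\alpha)=\frac{\ell\,\alpha}{\alpha-\ell}\left(\frac{\alpha+1}{\alpha-1}\right)^{k-2\ell}.$$
*On every tree there is a deterministic, semi-algebraic, memory-constrained algorithm with*
$$\mathrm{Alg}\le\min\{\alpha(\mathrm{Opt}+\eta),\ \beta(k,\alpha)\,\mathrm{Opt}\}+c.$$
*Moreover, $\beta(k,\alpha_\lambda)\le\beta_\lambda$ for every $\lambda\in(0,1]$.*

For $\alpha=1+\varepsilon\le3$, the robustness is $(1+1/\varepsilon)(1+2/\varepsilon)^{k-2}$. The guarantees also hold for the server-index predictions of [13]; see Appendix A. Our main result is that a single cycle makes such a theorem impossible.

**Theorem 2.** *Let $k\ge3$ and let $G$ be a network that contains a cycle. If a deterministic, semi-algebraic, memory-constrained algorithm on $G$ is $\beta$-robust for some finite $\beta$, then its consistency is at least $12/11$.*

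We prove this in a stronger advice model, in the spirit of [1]. The advice accompanying a request may be any vector of fixed dimension. Robustness must hold for all advice. Consistency only asks that, for every request sequence, *some* advice gives $\mathrm{Alg}\le\alpha\,\mathrm{Opt}+c$.

Thus, for $k\ge3$, a network admits robust algorithms of this kind with consistency arbitrarily close to $1$ **if and only if it is a tree**. Since $\alpha_\lambda\le(1+\lambda)/(1-\lambda)$, the guarantee of [13] is unattainable by them on every other network once $\lambda<1/23$.

The lower bound needs determinism.

**Theorem 3.** *For every $\varepsilon>0$ and every metric space, there is a memoryless randomized algorithm that moves at most one server per request and satisfies*
$$\mathbb E[\mathrm{Alg}]\le\min\bigl\{(1+\varepsilon)(\mathrm{Opt}+\eta),\ 3k\,(17(1+1/\varepsilon))^k\,\mathrm{Opt}\bigr\}.$$

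## 2 Algorithm and Roadmap for the Analysis

**The algorithm BranchDC.** Consider an uncovered request $r$ on a tree. A server is *active* if no other server lies on its path to $r$. Among coincident servers, only one counts as active. The *branch* of an active server $s$ consists of the points whose path to $r$ contains $s$. The branches are disjoint, contain all $k$ servers, and do not contain $r$.

The obvious extension of LambdaDC moves the predicted server at speed $1$ and the other active servers at speed $\lambda$. This loses the consistency $\alpha_\lambda$. To see why, place one server on each ray of a star, and let the optimum move one of them slightly inward and back. All other servers are pulled in and must return, which gives the ratio $1+(k-1)\lambda$. We therefore let the speeds depend on the numbers of servers in the branches.

Call $A_1,\dots,A_k$ *admissible* if $A_1=1<A_2$, $A_k=\alpha$, and the numbers
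$$\varphi_m=1-(A_{m+1}-A_m),\qquad 1\le m<k,$$
lie in $[0,1]$, satisfy $\varphi_m=\varphi_{k-m}$, and are nondecreasing for $m\le k/2$. Then $A_m+A_{k+1-m}=\alpha+1$. Theorem 1 uses the admissible sequence
$$A_m=\operatorname{median}\{m,\ (\alpha+1)/2,\ m-k+\alpha\}.\tag{1}$$

Number the active servers $0,\dots,t$, and let $m_j$ be the number of servers in branch $j$. Since $r\in P$, some branch contains more servers than points of the prediction $P$. Give such a branch the number $0$, breaking ties by edge number and then by position, and call its active server *favored*. BranchDC moves all active servers toward $r$, at speeds
$$v_0=\frac{A_{m_1}+\dots+A_{m_t}}{\alpha-A_{m_0}},\qquad v_1=\dots=v_t=1.$$
If $t=0$, then $v_0=1$.

These choices are updated whenever a moving server reaches a vertex or a point of $P$. The algorithm stops when $r$ is covered. The number of updates is bounded in terms of $k$ and the tree, so the algorithm is semi-algebraic.

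**Potential function analysis.** As in [6, 7, 13], the potential has a matching part and a spreadness part. We write it as an integral, over the tree, of a function of server counts. One lemma then gives both consistency and robustness.

**The obstruction on a cycle.** Let requests alternate between two points at a tiny distance. A consistent algorithm must bring in a distant server quickly. A robust one must do so gradually. So a small move of one server causes a much larger displacement of another.

The adversary can request the old position of the displaced server, and a memoryless algorithm cannot tell this from a new alternation. On a tree, such a chain of amplifications ends at an outermost server. On a cycle it continues indefinitely. The work lies in showing that an arbitrary semi-algebraic rule cannot avoid this by amplifying in different ways at different places.

**Organization of the paper.** Sections 3, 4 and 5 treat Theorems 1, 2 and 3. Some calculations are deferred to the appendices.

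## 3 Trees with $k$ Servers: Upper Bound

We compare BranchDC with a reference schedule, which serves each request first.

**Lemma 4.** *Let $1\le W_1\le\dots\le W_k$. Suppose that, whenever the algorithm moves, some branch $j$ contains more online servers than reference servers and satisfies*
$$v_j\,(W_{k+1-m_j}-1)\ \ge\ \sum_{l\ne j}v_l\,W_{m_l}.\tag{2}$$
*Then $\mathrm{Alg}$ is at most $\max_m(W_m+W_{k+1-m}-1)$ times the reference cost, plus a constant that depends only on the initial configuration.*

*Proof.* Let $\Theta(o)=\sum_{i=1}^o(W_{k+1-i}-W_i)$, and note that $\Theta(o)=\Theta(k-o)\ge0$. Almost every point $x$ cuts the tree into two sides. Let one side contain $m$ online servers and $o$ reference servers, and choose the side so that $m\ge o$. Put
$$\psi(x)=\Theta(o)+\sum_{i=o+1}^{m}(2W_{k+1-i}-1),\qquad \Phi=\int\psi(x)\,dx .$$
If $m=o$, both sides give the same value. The potential $\Phi$ is finite and nonnegative.

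Suppose a server crosses $x$, leaving a side whose counts were $(m,o)$, now in either order.

- A reference server raises $\psi(x)$ by $W_o+W_{k+1-o}-1$ if $m\ge o$. Otherwise its move is the reverse of such a move and lowers $\psi(x)$.
- An online server lowers $\psi(x)$ by $2W_{k+1-m}-1$ if $m>o$. Otherwise it raises $\psi(x)$ by $2W_m-1$.

The first item bounds the effect of the reference move. By the second, while the algorithm moves, its cost plus $\Phi$ changes at a rate of at most
$$-2v_j(W_{k+1-m_j}-1)+2\sum_{l\ne j}v_lW_{m_l}\le0 .$$
Summing over all requests proves the lemma. ∎

For consistency we will take $W=A$. For robustness we need a second sequence. For $0\le n<k$, define
$$Q_n=\prod_{i=1}^n\Bigl(1+\frac1{\alpha-A_i}\Bigr)-1,\qquad D_n=A_{k-n}Q_n,\qquad B_{n+1}=1+D_n .$$

**Lemma 5.** *Let $A$ be admissible. Then $1=B_1\le\dots\le B_k=\prod_{m=2}^kA_m/(A_m-1)$, and for $1\le n<k$ we have $B_n=(\alpha-A_n)Q_n\le D_n$. Furthermore:*

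1. *$A_m+A_w\ge A_{m+w}$ whenever $m+w\le k$.*
2. *$D_{u+m}-D_u-B_m\ge(A_w+A_m-A_{w+m})\,Q_u$ whenever $u,m,w\ge1$ and $u+m+w=k$.*
3. *$B_m+B_{k+1-m}-1\le B_k$ for all $m$.*

The proof is in Appendix A.

**Lemma 6.** *Inequality (2) holds with $W=B$ for every branch $j$.*

*Proof.* The case $t=0$ is trivial. Let $t\ge1$ and $n=m_0$, and recall that $B_{k+1-m}-1=D_{k-m}$.

(a) Let $j=0$. By Lemma 5(1), $v_0\ge A_{k-n}/(A_{k-n+1}-1)\ge1$. Lemma 5 also gives $D_{u+m}\ge D_u+B_m$ for $u\ge0$ and $u+m<k$. Hence $v_0D_{k-n}\ge\sum_{l\ge1}B_{m_l}$, which is (2).

(b) Let $j\ge1$. For $n\le u<k$, put $E(u)=D_u-A_{k-u}Q_n$, so that $E(n)=0$. Since $Q_u\ge Q_n$, parts 1 and 2 of Lemma 5 give
$$E(u+m)-E(u)\ge B_m+A_mQ_n .$$
Apply this successively with $m=m_l$ for all $l\notin\{0,j\}$. We obtain
$$D_{k-m_j}\ \ge\ \sum_{l\notin\{0,j\}}B_{m_l}+Q_n\sum_{l\ge1}A_{m_l}.$$
The last term equals $v_0B_n$, so this is (2). ∎

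**Lemma 7.** *BranchDC is memory-constrained.*

**Lemma 8.** *The sequence (1) gives $B_k=\beta(k,\alpha)$, and $\beta(k,\alpha_\lambda)\le\beta_\lambda$.*

Both are proved in Appendix A.

*Proof of Theorem 1.* First take the predicted schedule as the reference, and $W=A$. The favored branch has a surplus of online servers and satisfies (2) with equality. Lemma 4 gives $\mathrm{Alg}\le\alpha\,\mathrm{FtP}+c$.

Next take an optimal schedule as the reference, and $W=B$. One optimal server is at the request, so some branch has a surplus. It satisfies (2) by Lemma 6. Lemmas 4 and 5(3) give $\mathrm{Alg}\le B_k\,\mathrm{Opt}+c$. Lemmas 7 and 8 complete the proof. ∎

## 4 Networks with a Cycle: Lower Bound

Fix a $\beta$-robust algorithm as in Theorem 2, and let $K=2\beta$. An *input* is a request sequence together with advice. A configuration is *simple* if its $k$ points are distinct.

### 4.1 Two Consequences of Robustness

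The first lemma uses the repetition argument of [13].

**Lemma 9.** *Started in a simple configuration $C$, the algorithm pays at most $K$ times the optimal cost from $C$, on every input.*

*Proof.* Append a force to $C$, and repeat the resulting input $n$ times. The algorithm repeats its moves. An offline solution pays at most twice the optimal cost per repetition, because it can return to $C$ before the force. Apply robustness and let $n\to\infty$. ∎

A *sweep* of a set $Y$ is an input that requests every point of $Y$ and no other point.

**Lemma 10.** *Let $T$ consist of $k$ points at pairwise distance at least $\rho$, and let $Y\subseteq T$. Let $C$ be simple with $d(C,T)\le\Delta$. Suppose that $(K+1)\Delta<\rho$, or that $Y=T$ and $K\Delta/N<\rho$. Then any $N$ sweeps of $Y$ lead from $C$ to within distance $K(K+1)\Delta/N$ of a configuration containing $Y$.*

*Proof.* By Lemma 9 the total cost is at most $K\Delta$. So some sweep has cost $\xi\le K\Delta/N<\rho$, and in it the points of $Y$ are visited by different servers. The configuration after this sweep is within $\xi$ of one containing $Y$. Under either hypothesis it is at distance less than $\rho$ from $T$, and hence simple. By Lemma 9, the remaining sweeps cost at most $K\xi$. ∎

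### 4.2 Local Gains

Scale the network so that a shortest cycle $\Gamma$ has length $1$, and orient $\Gamma$. Two different simple paths with the same endpoints together contain a cycle. Hence every non-backtracking path of length at most $1/2$ is a shortest path, and every ball of radius less than $1/2$ is a tree.

Let $I_1,I_2,I_3\subset\Gamma$ be open arcs of length $1/8$, centered at $0$, $1/3$ and $2/3$. The gaps between them have length $5/24$. Choose further open arcs $I_4,\dots,I_k\subset\Gamma$ with disjoint closures, at distance more than $1/12$ from the first three.

We regard $\Omega=I_1\times\dots\times I_k$ as a box in $\mathbb R^k$, with unit vectors $e_i$ and the $\ell_1$-norm. For nearby points of $\Omega$, this norm agrees with $d$. For distinct $j,p\in\{1,2,3\}$, let $\sigma(j,p)\in\{\pm1\}$ be the direction along $I_p$ that points away from $I_j$. For fixed $p$, the two choices of $j$ give opposite directions.

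Fix a tolerance $0<\theta\le1/(8K)$, and let $N=\lceil2K(K+1)/\theta\rceil$. Let $\tau\in\{\pm1\}$ and $\gamma\in\{\theta,2\theta,\dots\}$. A pair $(C,\delta)\in\Omega\times(0,\infty)$ *has gain $\gamma$ for $(j,\tau,p)$* if there are $T,C'\in\Omega$ and $\delta'\in[\gamma\delta,2K\delta]$ such that:

- some input with $N(k-1)$ requests, all in $T$, leads from $C$ to $C'$; and
- the following inequalities hold:
$$\|T-(C+\tau\delta e_j)\|\le\theta\delta,\qquad \|C'-(T-\sigma(j,p)\,\delta'e_p)\|\le\theta\delta.\tag{3}$$

In words, while correcting server $j$ by $\delta$, the algorithm can be made to pull server $p$ toward it by at least $\gamma\delta$.

The Tarski–Seidenberg theorem states that a set defined from semi-algebraic sets by finitely many quantifiers is semi-algebraic [3]. So the pairs with a given gain form a semi-algebraic set. This is the only place where we use that the algorithm is semi-algebraic.

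**Lemma 11.** *Let $S\subseteq\mathbb R^k\times(0,\infty)$ be semi-algebraic. There is a nonzero polynomial $q$ such that, whenever $q(C)\ne0$, the pairs sufficiently close to $(C,0)$ with $\delta>0$ lie all inside $S$ or all outside $S$.*

*Proof.* Membership in $S$ is determined by the signs of finitely many nonzero polynomials. Write each as $\delta^{n_i}(q_i(C)+\delta h_i(C,\delta))$ with $q_i\not\equiv0$, and take $q=\prod_iq_i$. ∎

Only finitely many gain sets are nonempty. Call $C\in\Omega$ *generic* if none of their polynomials vanishes at $C$ and no point of $C$ is a vertex. The generic configurations form an open set whose complement lies in the zero set of a nonzero polynomial.

For generic $C$, let $g_C(j,\tau,p)$ be the largest gain of the pairs near $(C,0)$, or $0$ if they have none. It is locally constant in $C$, and no pair near $(C,0)$ has gain $g_C(j,\tau,p)+\theta$.

Form a digraph on the six nodes $(j,\tau)$. For $p\neq j$, it has an arc of weight $g_C(j,\tau,p)$ from $(j,\tau)$ to $(p,\sigma(j,p))$.

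**Lemma 12.** *For generic $C$, the product of the weights on any directed cycle is at most $1$.*

*Proof.* Suppose a cycle has a larger product. Follow it for $n$ steps, starting with $C_0=C$ and a small $\delta_0$. In step $i$, apply the definition of gain to $(C_i,\delta_i)$ and the current arc. This gives $T_i$, $C_{i+1}$, and a number $\delta_{i+1}$ that is at least $\delta_i$ times the weight of the arc. Since $\delta_{i+1}\le2K\delta_i$, all these pairs stay near $(C,0)$ if $\delta_0$ is small enough for the given $n$.

Let $Z=\sum_{i<n}\delta_i$. By (3), step $i$ costs the algorithm at least $\delta_i+\delta_{i+1}-2\theta\delta_i\ge\delta_i/2$.

An offline solution visits $T_0,T_1,\dots$ in turn. If step $i$ ends at the node $(p,\sigma)$, then $T_i$ and $T_{i+1}$ are within $\theta\delta_i$ and $\theta\delta_{i+1}$, respectively, of the same point $C_{i+1}+\sigma\delta_{i+1}e_p$. So the offline cost is at most $\delta_0+2\theta Z$.

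Lemma 9 gives $Z/2\le K\delta_0+Z/4$, that is, $Z\le4K\delta_0$. But $Z/\delta_0$ grows without bound with $n$. ∎

The following quantity bounds how fast server $p$ can approach an alternation at server $j$:
$$s_C(j,p)=\theta+\tfrac12\bigl(g_C(j,+1,p)+g_C(j,-1,p)\bigr).$$
Let $\Lambda=(2K)^5$.

**Lemma 13.** *For generic $C$, we have $\sum_{j\ne p}1/s_C(j,p)\ge4/(1+\theta\Lambda)$, where the sum runs over the six ordered pairs in $\{1,2,3\}$.*

*Proof.* Let $V(j,\tau)\in[1,\Lambda]$ be the largest weight product of a directed path starting at $(j,\tau)$, with the empty path included. By Lemma 12, no walk has a larger product. Hence
$$g_C(j,\tau,p)\,V(p,\sigma(j,p))\le V(j,\tau).$$
With $w_j=\frac12(V(j,+1)+V(j,-1))$, this yields
$$s_C(j,p)\le\theta+\frac{w_j}{V(p,\sigma(j,p))}\le(1+\theta\Lambda)\,\frac{w_j}{V(p,\sigma(j,p))}.$$
By symmetry, assume $w_1\ge w_2\ge w_3$. The two terms with $p=1$ use opposite directions $\sigma$, so they sum to at least $(2w_1/w_2)/(1+\theta\Lambda)$. Likewise, the two terms with $p=2$ sum to at least $(2w_2/w_1)/(1+\theta\Lambda)$. Finally, $w_1/w_2+w_2/w_1\ge2$. ∎

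### 4.3 Proof of Theorem 2

**Choosing the points.** By Lemma 13, some pair $(j,p)$ has an average of $1/s_C(j,p)$ over $\Omega$ of at least $2/(3(1+\theta\Lambda))$. By Fubini's theorem, we can fix points $x_i\in I_i$ for all $i\ne p$ with the following property. The configuration $C(y)$ consisting of these points and $y\in I_p$ is generic for all but finitely many $y$, and
$$\int_{I_p}\frac{dy}{s_{C(y)}(j,p)}\ge\frac1{12(1+\theta\Lambda)}.$$

Choose finitely many disjoint closed intervals $J_h\subset I_p$ on which $C(y)$ is generic. On $J_h$ the gains are constant, and so $s_{C(y)}(j,p)$ has a constant value $s_h$. The integrand is bounded, so we can choose the intervals such that
$$\sum_h\frac{|J_h|}{s_h}\ge\frac1{12(1+\theta\Lambda)}-\theta.\tag{4}$$

Let $y_0$ and $y_1$ be the endpoints of $I_p$, with $y_0$ farther from $x_j$. Then
$$L:=d(y_0,x_j)\le\tfrac18+\tfrac5{24}+\tfrac18=\tfrac{11}{24}.$$
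From now on, $\delta>0$ is sufficiently small, and $O(\cdot)$ hides factors independent of $\delta$.

**The request sequence.** Let $Y=\{x_i:i\ne p\}$, and let $Y'$ arise from $Y$ by replacing $x_j$ with $x_j+\delta$. Put
$$T_0=Y\cup\{y_0\},\qquad T_1=Y\cup\{x_j+\delta\}.$$
A *round* consists of two *half-rounds*: $N$ sweeps of $Y'$, followed by $N$ sweeps of $Y$. Each of these sweeps has $k-1$ requests. A round is itself a sweep of $T_1$.

The servers start in $T_0$. We repeat a *period* consisting of two phases: $M$ rounds, and then $M$ sweeps of $T_0$. An offline solution pays at most $2(L+\delta)$ per period.

Fix arbitrary advice. For large $M$, chosen independently of the advice, Lemma 10 shows inductively that the phases end within $\theta\delta$ of $T_1$ and $T_0$, respectively. In particular, the second phase costs at least $L-O(\delta)$.

**Waste in the first phase.** Execute each move continuously, along the shortest paths of a cheapest matching. Let $f(z)=d(z,x_j)$. The *waste* of a server's walk is its length minus the decrease of $f$ along it. Waste is nonnegative and additive.

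During the first phase, the sum of $f$ over all servers drops by $L\pm O(\delta)$. So this phase costs $L$ plus the total waste, up to $O(\delta)$. We show that the total waste is at least $\kappa-O(\delta)$, where
$$\kappa=(1-2\theta)\Bigl(\frac1{12(1+\theta\Lambda)}-\theta\Bigr)\le\frac1{12}.$$

Call the server that starts near $y_0$ the *spare*. We prepend a short path from $y_0$ to its walk, which changes the waste by $O(\delta)$. Let $U$ be the set of points at distance less than $1/24$ from $I_p$. Its closure is a tree, and $U$ has distance more than $1/24$ from $Y$. The spare therefore leaves $U$ during the phase.

*Case (a): the spare leaves $U$ before visiting $y_1$.* Let $z$ be its exit point, and let $w\ne y_1$ be the last point of $\overline{I_p}$ that it visits before $z$. Then $d(z,w)=1/24$. The path from $z$ to $w$, continued along $\Gamma$ through $y_1$ to $x_j$, does not backtrack and has length at most $1/24+11/24=1/2$. It is thus a shortest path, and $f(z)=f(w)+1/24$. The walk from $w$ to $z$ wastes at least $1/12$.

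*Case (b): the spare visits $y_1$ before leaving $U$.* Then it crosses every $J_h$ toward $x_j$. Since $J_h$ contains no vertex, there are disjoint time windows, one for each $h$, in which the spare stays in $J_h$ and passes from one end to the other.

We first claim that the other servers stay in place. Precisely, every half-round that starts before the spare leaves $U$ costs at most $2K\delta$, and it ends with the other $k-1$ servers within total distance $\theta\delta$ of the set just swept.

To prove this by induction, let $C$ be the configuration at the start of the half-round. Let $T$ consist of the set about to be swept and the position of the spare. Then $d(C,T)\le(1+\theta)\delta\le2\delta$, while the points of $T$ are separated by a constant independent of $\delta$. Lemma 9 bounds the cost, so the spare stays far from the swept set. Lemma 10 then gives the claim.

Now consider a half-round that starts with the spare at $y\in J_h$. Let $C$ and $T$ be as above, let $C'$ be the final configuration, and let $\delta'\le2K\delta$ be the advance of the spare toward $x_j$. These satisfy (3), with $\tau=+1$ in the first half of a round and $\tau=-1$ in the second.

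The configuration $C$ is within $2\delta$ of $C(y)$. By compactness of $J_h$, for small $\delta$ the pair $(C,\delta)$ does not have gain $g_{C(y)}(j,\tau,p)+\theta$. Hence $\delta'<(g_{C(y)}(j,\tau,p)+\theta)\delta$.

A full round within the window of $J_h$ thus advances the spare by less than $2s_h\delta$. So the window contains at least $|J_h|/(2s_h\delta)-O(1)$ full rounds. In each of them, the server near $x_j$ travels at least $2(1-2\theta)\delta$. That server stays within $O(\delta)$ of $x_j$, so in this window it wastes at least $(1-2\theta)|J_h|/s_h-O(\delta)$. Summing over $h$ and using (4) gives a waste of at least $\kappa-O(\delta)$.

**The ratio.** Whatever the advice, each period costs at least $2L+\kappa-O(\delta)$. Taking many periods shows that the consistency $\alpha$ satisfies
$$\alpha\ge\frac{2L+\kappa-O(\delta)}{2L+2\delta}.$$
Letting $\delta\to0$ gives $\alpha\ge1+\frac{12}{11}\kappa$ for small $\theta$. As $\theta\to0$ we have $\kappa\to1/12$, and hence $\alpha\ge12/11$. ∎

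## 5 Randomization in General Metric Spaces

A randomized algorithm can replace a small displacement of a distant server by a small probability of moving it all the way. We use this to bias Harmonic [14] toward the prediction.

Let $\lambda=\varepsilon/((2+\varepsilon)k)$. If the request $r$ is covered, nothing moves. Otherwise, compute a cheapest matching between the current configuration and the prediction. The server matched to $r$ gets weight $w_i=1$, and every other server gets weight $w_i=\lambda$. Server $s_i$ moves to $r$ with probability proportional to $w_i/d(s_i,r)$.

Put $w=1+(k-1)\lambda$ and $Z=\sum_iw_i/d(s_i,r)$. The expected cost of the step is $w/Z$.

**Lemma 14.** *The algorithm satisfies $\mathbb E[\mathrm{Alg}]\le(1+\varepsilon)\,\mathrm{FtP}$.*

*Proof.* Moving the server matched to $r$ lowers $d(C,P)$ by the length of the move. Any other move raises $d(C,P)$ by at most its length. The expected decrease is therefore at least $(1-(k-1)\lambda)/Z$. Since $w/(1-(k-1)\lambda)\le1+\varepsilon$, the potential $(1+\varepsilon)\,d(C,P)$ proves the lemma. ∎

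**Lemma 15.** *For all predictions, $\mathbb E[\mathrm{Alg}]\le3k\,(17(1+1/\varepsilon))^k\,\mathrm{Opt}$.*

The proof, in Appendix B, uses a weighted matching potential in the spirit of Grove's analysis of Harmonic [9, 10]. The two lemmas give Theorem 3.

## 6 Conclusion

Among networks, the guarantee of Double Coverage with advice extends to all trees and, for deterministic semi-algebraic rules with $k\ge3$, to nothing else.

Theorem 2 does not cover memory-constrained algorithms that store information in arbitrarily fine digits of their positions. We also do not claim that $12/11$ is tight. The best consistency compatible with robustness on the circle remains open, including whether it is finite for every $k$. So does the Euclidean plane, where the argument fails because every configuration has extreme points.

## References

[1] S. Angelopoulos, C. Dürr, S. Jin, S. Kamali, M. Renault. Online computation with untrusted advice. ITCS 2020.

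[2] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, B. Simon. Online metric algorithms with untrusted predictions. ICML 2020.

[3] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] Z. Chen, Y. Liang, X. Wang, J. Xin. Optimal consistency–robustness tradeoffs for the learning-augmented $k$-server problem. arXiv:2612.31462.

[5] N. Christianson, J. Shen, A. Wierman. Optimal robustness-consistency tradeoffs for learning-augmented metrical task systems. AISTATS 2023.

[6] M. Chrobak, H. Karloff, T. Payne, S. Vishwanathan. New results on server problems. SIAM J. Discrete Math. 4(2), 1991.

[7] M. Chrobak, L. Larmore. An optimal on-line algorithm for $k$ servers on trees. SIAM J. Comput. 20(1), 1991.

[8] C. Coester, Y. Huang, T.-Y. Poon. The online $k$-taxi problem is competitive on all metrics. arXiv:2611.06684.

[9] E. Grove. The Harmonic online $k$-server algorithm is competitive. STOC 1991.

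[10] Y. Bartal, E. Grove. The Harmonic $k$-server algorithm is competitive. J. ACM 47(1), 2000.

[11] Y. Huang. The Harmonic online $k$-server algorithm is poly($k$)-competitive. arXiv:2611.05669.

[12] A. Lindermayr. Learning-augmented online algorithms for the 2-server problem on the line and generalizations. Master's thesis, University of Bremen, 2020.

[13] A. Lindermayr, N. Megow, B. Simon. Double Coverage with machine-learned advice. ITCS 2022; arXiv:2103.01640.

[14] P. Raghavan, M. Snir. Memory versus randomization in on-line algorithms. ICALP 1989.

[15] D. Rutten, N. Christianson, D. Mukherjee, A. Wierman. Smoothed online optimization with unreliable predictions. arXiv:2202.03519.

## A Proofs for Section 3

*Proof of Lemma 5.* We have $\alpha-A_n=A_{k+1-n}-1>0$ for $n<k$. This gives the formula for $B_k=1+Q_{k-1}$, and also
$$(\alpha-A_n)Q_n=1+A_{k+1-n}Q_{n-1}=B_n.$$
Since $A_{k-n}=\alpha-A_n+\varphi_n$, it follows that $D_n=B_n+\varphi_nQ_n=1+D_{n-1}+\varphi_nQ_n$. Hence
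$$D_n=n+\sum_{i\le n}\varphi_iQ_i,\qquad A_n=n-\sum_{i<n}\varphi_i,\qquad A_{k-n}=\alpha-n+\sum_{i\le n}\varphi_i.\tag{5}$$
In particular, $B$ is increasing. So is $Q$.

(1) The sequence $\varphi$ is a nonnegative combination of indicator functions of intervals $[i,k-i]$. Any $m$ consecutive indices meet such an interval at least as often as $1,\dots,m-1$ do. Thus $\sum_{i=w}^{w+m-1}\varphi_i\ge\sum_{i<m}\varphi_i$, which is the claim by (5).

(2) Since $D_u=A_{w+m}Q_u$, we must show $D_{u+m}-B_m\ge(A_w+A_m)Q_u$. By (5),
$$D_{u+m}-B_m=u+\sum_{i=m}^{u+m}\varphi_iQ_i,\qquad A_w+A_m=\alpha-u+\sum_{i=m}^{u+m}\varphi_i.$$
Substituting (5) into $D_u=A_{k-u}Q_u$ gives $u-(\alpha-u)Q_u=\sum_{i\le u}\varphi_i(Q_u-Q_i)$. Therefore
$$D_{u+m}-B_m-(A_w+A_m)Q_u=\sum_{i=1}^{u}\varphi_i(Q_u-Q_i)+\sum_{i=m}^{u+m}\varphi_i(Q_i-Q_u).$$
The first sum has no negative term. Each negative term of the second sum has $i<u$ and cancels against a term of the first.

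(3) By symmetry, assume $n=m-1\le(k-1)/2$. Then (5) and $\varphi_i=\varphi_{k-i}$ give
$$D_{k-1}-D_{k-1-n}=n+\sum_{i\le n}\varphi_iQ_{k-i}\ge D_n,$$
which is the claim. ∎

*Proof of Lemma 7.* We construct a force to $T=\{x_1,\dots,x_k\}$, always predicting $T$. By Lemma 4 with $W=A$, the total cost of repeated sweeps of $T$ is bounded. Some sweep is therefore arbitrarily cheap, and after it each $x_i$ has its own server $s_i$ arbitrarily close to it. Speed ratios are bounded, so we may assume that the servers stay very close to their points during the next $k^2$ requests in $T$.

If $s_i\ne x_i$, define the *rank* of $s_i$ as the number of points of $T$ in the component of the tree minus $x_i$ that contains $s_i$. Choose a displaced server $s_i$ of least rank, and request $x_i$.

The server $s_i$ reaches $x_i$, and it blocks all servers of its component. Any other server $s_l$ moves only toward $x_i$. So it keeps its rank, or stops at $x_l$, or enters the component of the tree minus $x_l$ that contains $x_i$. That component contains both $x_i$ and the former component of $s_i$, so it has a larger rank.

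Thus the number of servers of the least rank drops, and no smaller rank appears. After at most $k^2$ requests, the configuration is $T$. ∎

*Proof of Lemma 8.* For $\alpha=k$ we have $A_m=m$, and $B_k=k=\beta(k,k)$. For $\alpha<k$, split the product $\prod_{m\ge2}A_m/(A_m-1)$ into the ranges $m\le\ell$, $\ell<m\le k-\ell$ and $m>k-\ell$. They contribute $\ell$, $\bigl(\frac{\alpha+1}{\alpha-1}\bigr)^{k-2\ell}$ and $\frac{\alpha}{\alpha-\ell}$.

Next, (1) minimizes this product among admissible sequences with the same $\alpha$. Indeed, $\log(x/(x-1))$ is convex for $x>1$, and $A_m+A_{k+1-m}=\alpha+1$. For $m\le(k+1)/2$, admissibility forces $A_m\le\min\{m,(\alpha+1)/2\}$, and (1) attains this bound.

Finally, the sequence with increments $A_{m+1}-A_m=\lambda^{\min\{m,k-m\}}$ is admissible for $\alpha_\lambda$. Each increment is at least $\lambda$ times the previous one, and the first is $\lambda A_1$. So $A_{m+1}-1\ge\lambda A_m$, and for this sequence
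$$B_{n+1}=1+B_n\,\frac{A_{k-n}}{A_{k-n+1}-1}\le1+\frac{B_n}{\lambda}.$$
This gives $B_k\le\beta_\lambda$. ∎

**Server-index predictions.** In [13], the prediction names a server $p$, and FtP moves its own server $x_p$ to the request. Servers may be renamed at no cost. In this model, favor the active server whose branch contains $s_p$, and exchange the names of these two servers if they differ. The proofs of robustness and of Lemma 7 are unchanged, as they allow any choice of the favored branch; the bound on the cost of sweeps now follows from robustness.

For consistency, note that for $W=A$ the potential of Lemma 4 equals $\alpha\,d(C,P)+\int\Theta(m)\,dx$. Replace $d(C,P)$ by $\sum_id(s_i,x_i)$. An exchange of names does not increase this sum, because the active server lies on the path from $s_p$ to $x_p=r$. The favored server lowers the sum at its own speed, and every other server raises it by at most its speed. These are the rates used in Lemma 4, so again $\mathrm{Alg}\le\alpha\,\mathrm{FtP}+c$.

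## B Proofs for Section 5

*Proof of Lemma 15.* Let $X$ be the offline configuration, and let $n_s(\rho)$ count the points of $X$ within distance $\rho$ of $s$. Define
$$b(k)=0,\qquad b(n-1)=\frac{3w}{\lambda n}\,(b(n)+1),\qquad H(s,x)=\int_0^{d(s,x)}b(n_s(\rho))\,d\rho .$$
Note that $b(n-1)\ge2b(n)$. Let $\Phi$ be the cost of a cheapest matching of the online servers to $X$ under $H$. Initially $\Phi=0$.

Suppose an offline server moves by $\xi$. Each function $n_s$ changes on an interval of length at most $\xi$, and one upper limit of integration changes by at most $\xi$. So $\Phi$ grows by at most $(k+1)\,b(0)\,\xi$.

Now consider the online move. Number a cheapest matching as $(s_i,x_i)$ with $x_1=r$. Put $d_i=d(s_i,r)$, $n=n_{s_1}(d_1)$ and $m=n_{s_1}(d_1/2)<n$. If a server $s_i\ne s_1$ moves, we match it to $r$ and match $s_1$ to $x_i$.

(a) If $s_1$ moves, then $\Phi$ drops by at least $H(s_1,r)\ge b(m)\,d_1/2$.

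(b) If $s_i\neq s_1$ moves, then $\Phi$ grows by at most $b(n)\,d_i$. Indeed, $d(s_1,x_i)\le d_1+d_i+d(s_i,x_i)$ and $n_{s_1}(d_1+d_i+\rho)\ge n_{s_i}(\rho)$. Hence
$$H(s_1,x_i)\le H(s_1,r)+b(n)\,d_i+H(s_i,x_i).$$

(c) For the $m$ indices $i$ with $d(s_1,x_i)\le d_1/2$, moving $s_i$ lowers $\Phi$ by at least $b(n-1)\,d_i/3$. To see this, let
$$g=H(s_1,r)-H(s_1,x_i)\ge b(n-1)\,d_1/2.$$
The matching is cheapest, so $H(s_i,r)-H(s_i,x_i)\ge g$. Also $d_i-d(s_i,x_i)\le3d_1/2$. As the integrand defining $H(s_i,\cdot)$ is nonincreasing, it follows that $H(s_i,x_i)\ge b(n-1)\,d(s_i,x_i)/3$. The decrease of $\Phi$ is at least
$$g+H(s_i,x_i)\ge\frac{b(n-1)}3\Bigl(\frac{3d_1}2+d(s_i,x_i)\Bigr)\ge\frac{b(n-1)\,d_i}3 .$$

All weights are at least $\lambda$, and $b(m)\ge(n-m)\,b(n-1)$. Combining the three cases,
$$Z\cdot\mathbb E[\Delta\Phi]\le-\frac{\lambda\, b(m)}2-\frac{\lambda m\,b(n-1)}3+w\,b(n)\le-\frac{\lambda n\,b(n-1)}3+w\,b(n)=-w .$$
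This pays for the expected cost $w/Z$, so $\mathbb E[\mathrm{Alg}]\le(k+1)\,b(0)\,\mathrm{Opt}$.

Finally, let $y=3w/\lambda$, so that $3k\le y\le6k(1+1/\varepsilon)$. Then
$$b(0)=\sum_{n=1}^k\frac{y^n}{n!}\le\frac32\cdot\frac{y^k}{k!}\le\frac32\bigl(6e(1+1/\varepsilon)\bigr)^k .$$
Since $6e<17$ and $\frac32(k+1)\le3k$, the lemma follows. ∎
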